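# A sequential algorithm for the Monte-Carlo evaluation of analytic functionals, through a nonlinear Grothendieck inequality

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a class of continuous functions on a compact metric space that can be approximated in $L_2$ from $N$ point values with error $O(N^{-s})$, uniformly over the underlying probability measure. Let $\Phi$ be bounded and holomorphic within a fixed sup-norm distance of the class, and suppose that $f$ has been located to a fixed small fraction of that distance. We design a sequential algorithm that computes $\Phi(f)$ from $N$ further values with mean error $O(N^{-\min(s+1/2,\,2s)})$, and we prove that this order is optimal under these hypotheses. For $s\ge 1/2$, it is the rate that control variates give for integration. In particular, every functional that is holomorphic near a Sobolev ball of order $L>d/2$ is computed at the rate $N^{-L/d-1/2}$. The main tool is a dimension-free extension of Grothendieck's factorization theorem to holomorphic functionals. Only evaluations of $f$ are counted, and the sampling laws come from an existence argument.

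*Keywords:* Sequential approximation, Control variates, Nonlinear functionals, Grothendieck inequality
*2020 MSC:* 65C05, 65Y20, 46G25, 41A46

## 1. Introduction

### 1.1. The problem

Let $X$ be a compact metric space. Denote by $\mathcal C$ and $\mathcal C_{\mathbb C}$ the real and complex continuous functions on $X$, with the sup norm $\|\cdot\|$. An unknown $f$ in a known class $F\subset\mathcal C$ is accessible through point values, and we want to compute $\Phi(f)$ for a known functional $\Phi$. The best possible accuracy is

$$e_N(F,\Phi):=\inf_{\widehat\Phi}\ \sup_{f\in F}\ \mathbb E\,|\widehat\Phi-\Phi(f)| ,$$

where $\widehat\Phi$ ranges over randomized algorithms using at most $N$ values of $f$. Each point may depend on the values already seen.

For $\Phi(f)=\mathbb E(f(Y))$, the algorithm SALT of Gobet and Surana [9] approximates $f$ in $L_2$ for the law of $Y$. Used as a control variate, an approximation with error $N^{-s}$ gives an integration error $N^{-s-1/2}$. These authors point to Uncertainty Quantification as a further application. Many quantities of interest there are nonlinear, and they are regular for the sup norm rather than for an $L_2$ norm. An example is the solution of an elliptic equation, viewed as a function of its coefficient. It is then unclear whether an $L_2$-approximation is useful, and with respect to which law.

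We show that $L_2$-approximation is enough for every analytic functional, provided that the law is also learnt sequentially. Our hypotheses are the following.

**(H1)** $\Phi$ is holomorphic and bounded by $B$ on $\{u\in\mathcal C_{\mathbb C}:\operatorname{dist}(u,F)<R\}$, and it is real on $F$.

**(H2)** A deterministic procedure using $N_0$ values of $f\in F$ returns $g_0\in\mathcal C$ with $\|f-g_0\|\le\delta:=10^{-4}R$.

**(H3)** There are $a,s>0$ such that, for every Borel probability $\mu$ on $X$ and every $M\ge1$, a randomized algorithm using at most $M$ values returns $g\in\mathcal C$ with
$$\mathbb E\int(f-g)^2d\mu\le a^2M^{-2s}\qquad\text{for all } f\in F .$$

Hypothesis **(H2)** asks for one fixed accuracy, with no rate. It holds whenever $F$ is relatively compact, by equicontinuity and interpolation with a partition of unity. It holds with $N_0=0$ when $F$ lies in a ball of radius $\delta$. Hypothesis **(H3)** is what SALT provides (Section 3.1).

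Our main result (Theorem 2.3) is

$$e_{N_0+N}(F,\Phi)\le C_s\,B\,(1+a/R)^2\,N^{-\min(s+1/2,\;2s)},\tag{1.1}$$

where $C_s$ depends on $s$ only. For every $s$, this order is the best possible under **(H1)–(H3)**. Two consequences stand out.

i) On the unit ball of a Hilbert space with a continuous reproducing kernel bounded by 1, a functional that is holomorphic and bounded by $B$ on a sup-norm ball of a universal radius is computed with error $O(B/N)$. The constant depends neither on the kernel nor on $X$.

ii) On the unit ball of $H^L([0,1]^d)$, with $L>d/2$ an integer, every functional holomorphic near the ball is computed at the rate $N^{-L/d-1/2}$. This is its exact rate if its derivative at some interior point is not singular with respect to Lebesgue measure.

### 1.2. Literature background and applications

The gain of half an order in randomized integration goes back to Bakhvalov [2]. Randomized $L_2$-approximation for general spaces and measures has been developed in [19, 9, 13, 8]; see [14] for a survey. Through control variates, these works give the rate $N^{-s-1/2}$ for linear $\Phi$.

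Similar gains are known for particular nonlinear problems, such as Fredholm equations [10], initial value problems [11] and Feynman–Kac integrals [15]. These results use the structure of each problem and the rate at which the data can be approximated uniformly. Correcting a plug-in value by a derivative term is also classical in statistics [12], where the functional is assumed smooth for the norm in which the estimator converges. Bound (1.1) needs neither a uniform rate nor smoothness for an $L_2$ norm.

Grothendieck's theorem says that a bounded quadratic form on $\mathcal C$ is bounded on some $L_2(\mu)$; see [18]. The literal extension to higher degrees is false. Theorem 2.1 below is a substitute which, to our knowledge, is new. It rests on a weighted version of the multilinear inequality of Blei [4] and Tonge [20], and its proof ends with the self-improvement device familiar from proofs of Grothendieck's inequality. For polynomials on the discrete cube, fractional certificates [16] are a related notion. The sequential argument of Theorem 2.2 is inspired by the way decision trees are built from certificates by lowering the degree [6].

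### 1.3. Organization of the paper

Section 2 describes the algorithm, proves (1.1) and its optimality, and shows that sequential sampling cannot be dispensed with. Section 3 treats examples. Theorem 2.1 is proved in the Appendix. The results concern the number of evaluations of $f$: we make no claim on arithmetic cost, and constants are not optimized.

*Extra notations.*

- $\|u\|_\mu$ is the norm of $L_2(\mu)$.
- For a multilinear form or a homogeneous polynomial on $\mathcal C_{\mathbb C}$, $\|\cdot\|$ is the supremum of its modulus over arguments in the unit ball. Taylor expansions, Cauchy estimates and polarization are used as in [17].
- $C$ and $c$ are positive constants that may change from line to line.

## 2. The algorithm

### 2.1. Heuristics

Given an approximation $g$ of $f$, write

$$\Phi(f)=\Phi(g)+D\Phi(g)(f-g)+\mathcal R(f,g).$$

The derivative $D\Phi(g)$ is a measure, so the middle term is an integral and can be handled by control variates. Taylor's formula bounds $\mathcal R(f,g)$ by a multiple of $\|f-g\|^2$, which may decay slowly or not at all. The following theorem replaces this sup norm by an $L_2$ norm.

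**Theorem 2.1 (Nonlinear Grothendieck inequality).**

*(i) For every continuous homogeneous polynomial $P$ of degree $j\ge2$ on $\mathcal C_{\mathbb C}$, there is a probability $\mu$ on $X$ such that*
$$|P(u)|\le100^j\,\|P\|\;\|u\|_\mu^2\,\|u\|^{j-2},\qquad u\in\mathcal C_{\mathbb C}.$$

*(ii) If $\Phi$ is holomorphic and bounded by $B$ on the open ball of centre $g$ and radius $200r$, there is a probability $\mu_g$ on $X$ such that*
$$|\Phi(g+u)-\Phi(g)-D\Phi(g)u|\le B\,r^{-2}\|u\|_{\mu_g}^2\qquad\text{for } u\in\mathcal C_{\mathbb C},\ \|u\|\le r.\tag{2.1}$$

A circularity remains. We need $g$ to be accurate in $L_2(\mu_g)$, but improving $g$ changes $\mu_g$. We therefore approximate $f$ at each step for a mixture of the measures attached to the earlier approximations. We will not need these measures to converge: analyticity alone forces the remainder to decrease.

### 2.2. Detailed algorithm

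Set $r:=R/400$. For each $g\in\mathcal C$ within distance $3\delta$ of $F$, Theorem 2.1(ii) applies at $g$, and we fix one measure $\mu_g$. Let $(M_n)_{n\ge1}$ be positive integers.

The algorithm starts from the function $g_0$ of **(H2)**. Step $n\ge1$ is as follows.

**(Step n)-i)** Define the law $\pi_1:=\mu_{g_0}$, or $\pi_n:=\frac34\mu_{g_{n-1}}+\frac14\pi_{n-1}$ if $n\ge2$.

**(Step n)-ii)** Run the algorithm of **(H3)** for $\pi_n$, with $M_n$ values and fresh randomness. Clip its output pointwise to $[g_0-\delta,g_0+\delta]$.

**(Step n)-iii)** Let $g_n$ be the first term of a fixed dense sequence of $\mathcal C$ that lies within sup distance $\min(\delta,aM_n^{-s})$ of the clipped function.

The rounding in iii) ensures that only countably many measures occur, so there is no measurability issue. Clipping does not increase the error at any point. Hence

$$\|f-g_n\|\le3\delta,\qquad \mathbb E\|f-g_n\|_{\pi_n}^2\le4a^2M_n^{-2s}.\tag{2.2}$$

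**Output after step n.** Let $\nu$ be the complex measure representing $D\Phi(g_n)$. By Cauchy's estimate, its total variation satisfies $\|\nu\|\le2B/R$. If $\nu=0$, return $\operatorname{Re}\Phi(g_n)$.

Otherwise write $d\nu=h\,d\pi$, with $\pi$ a probability and $|h|=\|\nu\|$. Obtain $g$ from **(H3)** for $\pi$ with $M_n$ values, draw independent points $Y^m$ with law $\pi$, and return

$$\widehat\Phi_n:=\operatorname{Re}\Big[\Phi(g_n)+\int(g-g_n)\,d\nu+\frac1{M_n}\sum_{m=1}^{M_n}h(Y^m)\,(f-g)(Y^m)\Big].$$

### 2.3. Convergence results

The first estimate is deterministic. It is a nonlinear counterpart of [9, inequality (2.8)].

**Theorem 2.2 (Propagation of the remainder).** *Assume* **(H1)**. *Let $f\in F$, and let $g_0,\dots,g_n\in\mathcal C$ be any functions with $\|f-g_l\|\le3\delta$. With $\pi_l$ defined as above,*

$$|\mathcal R(f,g_n)|\le B\Big(4^{-n}+\frac4{r^2}\sum_{l=1}^n4^{\,l-n}\,\|f-g_l\|_{\pi_l}^2\Big).\tag{2.3}$$

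*Proof.* Write $e_l:=f-g_l$ and $\mu_l:=\mu_{g_l}$. Define the continuous functions

$$E_m:=\max_{m<l\le n}|e_l|\quad(-1\le m<n),\qquad v_m:=\operatorname{sign}(e_m)\,(|e_m|-E_m)_+\quad(0\le m<n).$$

Then $|v_m|=E_{m-1}-E_m$ and $E_{n-1}=|e_n|$. Therefore, pointwise,

$$|e_m-v_m|\le E_m,\qquad |e_n|+\sum_{m<l<n}|v_l|=E_m\le3\delta,\tag{2.4}$$

where the second relation includes $m=-1$.

For complex $z_0,\dots,z_{n-1},\zeta$ of modulus at most 5, put

$$\varphi(z,\zeta):=\Phi\Big(f+(\zeta-1)e_n-\sum_{l<n}z_lv_l\Big).$$

By (2.4), the argument is within $18\delta$ of $f$. So $\varphi$ is holomorphic near this polydisc and bounded by $B$.

Introduce the operations

$$\Lambda q:=q|_{\zeta=1}-q|_{\zeta=0}-\partial_\zeta q|_{\zeta=0},\qquad \Delta_lq:=q|_{z_l=0}-q|_{z_l=1}.$$

By Cauchy's estimates, $\Lambda$ multiplies the supremum over the polydisc by at most $\sum_{j\ge2}5^{-j}=1/20$. Each $\Delta_l$ multiplies it by at most $\sum_{j\ge1}5^{-j}=1/4$.

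Let $\psi:=\Lambda\varphi$, so that $\psi(0)=\mathcal R(f,g_n)$. In the alternating sum of $\psi$ over $\{0,1\}^n$, group the nonzero vertices by their first nonzero coordinate. This gives

$$\psi(0)=\Delta_0\cdots\Delta_{n-1}\psi+\sum_{m=0}^{n-1}\Delta_{m+1}\cdots\Delta_{n-1}\psi_m,\tag{2.5}$$

where $\psi_m$ is the restriction of $\psi$ to $z_0=\dots=z_{m-1}=0$, $z_m=1$. The first term has modulus at most $4^{-n}B$.

On the set defining $\psi_m$, the argument of $\Phi$ is $g_m+u$, with

$$u=(e_m-v_m)+(\zeta-1)e_n-\sum_{m<l<n}z_lv_l .$$

By (2.4), $|u|\le7E_m\le21\delta\le r$. The function $\Phi(g_m)+D\Phi(g_m)u$ is affine in $\zeta$, so $\Lambda$ annihilates it. Thus (2.1) gives

$$|\psi_m|\le\tfrac{49}{20}\,Br^{-2}\|E_m\|_{\mu_m}^2 .$$

Since $E_m^2\le\sum_{l>m}e_l^2$, the sum in (2.5) has modulus at most

$$10Br^{-2}\sum_{m<n}4^{m-n}\sum_{l=m+1}^n\|e_l\|_{\mu_m}^2=10Br^{-2}\sum_{l=1}^n4^{l-n}\sum_{m<l}4^{m-l}\|e_l\|_{\mu_m}^2 .$$

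By induction, $\pi_l\ge3\sum_{m<l}4^{m-l}\mu_m$. This proves (2.3). □

Now choose $M_n:=\lceil2^{n/(2s)}\rceil$. From (2.2) and (2.3),

$$\mathbb E|\mathcal R(f,g_n)|\le B\,(1+32a^2r^{-2})\,2^{-n}.$$

Given $g_n$ and $g$, the empirical mean in $\widehat\Phi_n$ has expectation $\int(f-g)\,d\nu$ and variance at most $\|\nu\|^2\|f-g\|_\pi^2/M_n$. Consequently,

$$\mathbb E|\widehat\Phi_n-\Phi(f)|\le\frac{2Ba}{R}\,M_n^{-s-1/2}+B\,(1+32a^2r^{-2})\,2^{-n}.$$

Apart from the first $N_0$, the number of evaluations is at most $\sum_{l\le n}M_l+2M_n\le C_s2^{n/(2s)}$. Given $N$, take the largest $n\ge1$ for which this last bound is at most $N$. If there is none, return 0, with error at most $B$. We have proved the following.

**Theorem 2.3 (Convergence rate).** *Under* **(H1)–(H3)**, *the bound (1.1) holds for all $N\ge1$, with a constant $C_s$ depending only on $s$.*

The same order holds in root mean square, by taking the median of three independent runs. Indeed, let $Z$ be the absolute error of one run. By Markov's inequality, the mean squared error of the median is at most $\int_0^\infty6t\,\mathbb P(Z>t)^2dt\le6(\mathbb EZ)^2$.

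### 2.4. Optimality

Call a problem $(X,F,\Phi)$ *normalized* if it satisfies **(H1)–(H3)** with $B=R=a=1$ and $N_0=0$. For a lower bound, it suffices to exhibit a law on $F$ under which every deterministic algorithm has a large mean error.

We use a standard fact about finite classes [5]. Let $F$ be finite, with $\|f\|\le\varepsilon$ on $F$. Draw $M$ independent points from $\mu$ and return any $g\in F$ that agrees with $f$ at these points. A union bound gives $\mathbb P(\mu(g\ne f)>t)\le|F|e^{-Mt}$, whence

$$\mathbb E\|f-g\|_\mu^2\le4\varepsilon^2\min\Big(1,\frac{1+\log|F|}{M}\Big).$$

So, for $s\le1/2$, the normalized forms of **(H2)** and **(H3)** hold when

$$\varepsilon=10^{-4}\,(1+\log|F|)^{-s}.\tag{2.6}$$

We also need a result of Aaronson and Ambainis [1, Theorem 1]. Let $D$ be a power of 2, identify indices with binary strings, and set

$$Q(x,y):=D^{-3/2}\sum_{i,k}(-1)^{i\cdot k}x_iy_k .$$

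Suppose that $x,y\in\{\pm1\}^D$ satisfy either $|Q(x,y)|\le1/100$ or $Q(x,y)\ge3/5$. Then a randomized algorithm that decides between the two cases with error probability at most $1/3$ must read at least $c\sqrt D/\log D$ coordinates.

**Theorem 2.4 (Optimal order).** *For every $s>0$ and $N\ge1$, there is a normalized problem with*
$$e_N(F,\Phi)\ge c_s\,N^{-\min(s+1/2,\,2s)}.$$

*Proof. Case $s\ge1/2$.* Let $X$ have $2N$ points, let $F=\{\pm\varepsilon\}^X$ with $\varepsilon=10^{-4}(2N)^{-s}$, and let $\Phi$ be half the average over $X$. For **(H3)**, return 0 if $M<2N$, and read all of $f$ otherwise.

Under the uniform law on $F$, at least $N$ independent signs remain unread. By symmetry and Khintchine's inequality, the mean error is at least $c\varepsilon N^{-1/2}$.

*Case $s<1/2$.* Choose $D\le CN^3$ large enough that the lower bound of [1] exceeds $N$. By the minimax theorem, there is a law on the permitted pairs $(x,y)$ under which every decision tree of depth $N$ errs with probability at least $1/3$.

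We replace this law by one with small support. Consider the events that prescribe at most $N$ coordinates together with the correct answer. There are at most $2(4D+1)^N$ of them. By Hoeffding's inequality, there is a sample of size $\lceil C4^NN\log(4D+1)\rceil$ whose empirical law gives all their probabilities to within $2^{-N}/12$. A tree of depth $N$ has at most $2^N$ leaves, so it errs with probability at least $1/4$ under the empirical law.

Let $X$ have $2D$ points. Let $F$ consist of the sampled pairs multiplied by the number $\varepsilon$ of (2.6), and let $\Phi=Q/4$. Since $\log|F|\le CN$, we have $\varepsilon\ge c_sN^{-s}$. Since $|Q(x,y)|\le\|x\|\,\|y\|$ for complex vectors, the problem is normalized.

An estimate of $\Phi(f)$ to within $\varepsilon^2/16$ decides between the two cases. Hence $e_N(F,\Phi)\ge\varepsilon^2/64$. □

This is optimality over all problems satisfying the hypotheses. A particular class or functional may allow a faster rate.

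### 2.5. Comparison with non-sequential algorithms

Call an algorithm *non-sequential* if its random points are chosen independently of the values of $f$. For $s\le1/2$, such algorithms cannot guarantee any algebraic rate under our hypotheses.

**Proposition 2.1.** *For $s\le1/2$ and $N\ge2$, there is a normalized problem, with $\Phi$ a cubic polynomial, on which every non-sequential algorithm using $N$ values has error at least $c_s(\log N)^{-3s}$.*

*Proof.* Let $D\in[2N,4N)$ be a power of 2, and let $X$ have $2D$ points. Put $\widehat y_i:=D^{-1}\sum_k(-1)^{i\cdot k}y_k$ and

$$\Phi(x,y):=\tfrac18\sum_ix_i\,\widehat y_i^{\,2}.$$

Parseval's identity gives $|\Phi(x,y)|\le\|x\|\,\|y\|^2/8$.

For an index $i$ and a sign $\sigma$, let $x$ equal $\sigma\varepsilon$ at $i$ and 0 elsewhere, and let $y_k=\varepsilon(-1)^{i\cdot k}$. These $2D$ pairs form $F$, with $\varepsilon$ given by (2.6). The problem is normalized, and $\Phi(x,y)=\sigma\varepsilon^3/8$.

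Draw $(i,\sigma)$ uniformly. With probability at least $1/2$, the coordinate $x_i$ is not read, and the data are then independent of $\sigma$. The mean error is therefore at least $\varepsilon^3/16$. □

## 3. Examples of classes and functionals

### 3.1. Checking (H3) with SALT

Define the Kolmogorov widths

$$d_K(F,\mu):=\inf_{\dim V\le K}\ \sup_{f\in F}\ \inf_{v\in V}\|f-v\|_\mu .$$

The next statement is known: it is SALT with the change of density of [19, 13]. We include the short proof.

**Proposition 3.1.** *If $d_K(F,\mu)\le b(K+1)^{-s}$ for all $\mu$ and all $K\ge0$, then* **(H3)** *holds with $a=C_sb$.*

*Proof.* Let $K_k:=\lceil(3/2)^{k/(2s)}\rceil$. The class $F$ is bounded in $L_2(\mu)$, and $\mathcal C$ is dense in that space. So for each $k\ge1$ there are continuous orthonormal functions $\phi_1,\dots,\phi_J$, with $1\le J\le K_k$, whose orthogonal projection $P_k$ satisfies $\|f-P_kf\|_\mu^2\le2b^2(2/3)^k$ on $F$.

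Put $p:=J^{-1}\sum_i\phi_i^2$ and draw $2J$ independent points with law $p\,d\mu$. Starting from $f_0=0$, set

$$f_k:=P_kf_{k-1}+\frac1{2J}\sum_{m=1}^{2J}\frac{(f-f_{k-1})(Y^m)}{p(Y^m)}\sum_{i=1}^J\phi_i(Y^m)\,\phi_i .$$

Given the past, $f_k$ has mean $P_kf$ and variance at most $\frac12\|f-f_{k-1}\|_\mu^2$. Hence $\mathcal E_k:=\mathbb E\|f-f_k\|_\mu^2$ satisfies

$$\mathcal E_k\le2b^2(2/3)^k+\tfrac12\mathcal E_{k-1},\qquad \mathcal E_0\le b^2 .$$

It follows that $\mathcal E_k\le8b^2(2/3)^k$, after at most $C_s(3/2)^{k/(2s)}$ evaluations. □

For Hilbert classes, the widths are easy to bound uniformly in $\mu$. Let $F$ be the unit ball of a Hilbert space $H\subset\mathcal C$. Suppose that a linear map $\Pi$ of rank at most $K$, with values in the bounded Borel functions, satisfies

$$\sup_x|f(x)-\Pi f(x)|\le\rho\,\|f\|_H .$$

For any orthonormal family $(h_i)$ of $H$, we then have $\sum_i|h_i(x)-\Pi h_i(x)|^2\le\rho^2$ at every $x$. So $I-\Pi:H\to L_2(\mu)$ has Hilbert–Schmidt norm at most $\rho$. Truncating its singular value decomposition gives

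$$d_{K+K'}(F,\mu)\le\rho\,(K'+1)^{-1/2},\qquad K'\ge0.\tag{3.1}$$

### 3.2. Bounded kernels and bounded bases

With $\Pi=0$, inequality (3.1) gives $s=1/2$ for every bounded kernel. Taking $R=10^4$ and $g_0=0$ in Theorem 2.3, we obtain the following.

**Corollary 3.1 (Dimension-free rate).** *Let $F$ be the unit ball of a Hilbert space with a continuous reproducing kernel on $X$ bounded by 1. Let $\Phi$ be real on $F$, and holomorphic and bounded by $B$ on $\{\|u\|<10^4+1\}$. Then*
$$e_N(F,\Phi)\le CB/N,$$
*with a universal constant $C$.*

This covers all continuous real polynomials on $\mathcal C$. No dimension-free rate of uniform recovery is available in this setting. For the Kronecker kernel on $D$ points, $F$ contains all unit spikes, and locating one takes of order $D$ evaluations.

Faster coefficient decay gives faster rates. In the spirit of [9], let $(\phi_k)_{k\ge0}$ be a uniformly bounded orthonormal system of continuous functions, such as the Chebyshev polynomials. For $s>1/2$, consider

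$$F=\Big\{\sum_k\alpha_k\phi_k:\ \sum_k(k+1)^{2s}\alpha_k^2\le1\Big\}.$$

Truncation after $K$ terms has $\rho\le CK^{1/2-s}$. Thus $F$ is relatively compact, and (3.1) gives $d_K(F,\mu)\le C(K+1)^{-s}$. Every $\Phi$ satisfying **(H1)** is therefore computed at the rate $N^{-s-1/2}$, which is the rate SALT gives for the mean.

### 3.3. Sobolev spaces

**Corollary 3.2 (Exact rate).** *Let $F$ be the unit ball of $H^L([0,1]^d)$, with $L>d/2$ an integer. Let $\Phi$ be real on $F$ and holomorphic on an open subset of $\mathcal C_{\mathbb C}$ containing $F$. Then*
$$e_N(F,\Phi)\le C\,N^{-L/d-1/2}.$$
*Suppose moreover that, for some $f_0$ with $\|f_0\|_{H^L}<1$, the measure $\nu=D\Phi(f_0)$ has a nonzero absolutely continuous part. Then $e_N(F,\Phi)\ge c\,N^{-L/d-1/2}$ for large $N$. The constants depend on $\Phi$, $L$ and $d$.*

*Proof. Upper bound.* The ball $F$ is compact in $\mathcal C$, so **(H1)** and **(H2)** hold for some $B$, $R$ and $N_0$.

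Split the cube into $m^d$ equal cells, and project onto polynomials of degree less than $L$ on each cell. The Sobolev embedding and the Bramble–Hilbert lemma [7] give $\rho\le Cm^{d/2-L}$. By (3.1), $d_K(F,\mu)\le C(K+1)^{-L/d}$ uniformly in $\mu$; bounds of this kind go back to [3]. Apply Proposition 3.1 and Theorem 2.3 with $s=L/d>1/2$.

*Lower bound.* We use Bakhvalov's bumps. Fix $\chi\in C_c^\infty((0,1)^d)$ with integral 1, and let $\chi_i$ be its rescaled copies, of the same height, in the $m^d$ cells. Write $i(x)$ for the cell containing $x$.

By Lebesgue's differentiation theorem, $m^d\int\chi_{i(x)}d\nu$ converges almost everywhere to the density of the absolutely continuous part of $\nu$. Hence there is $\theta>0$ such that, for large $m$, at least $\theta m^d$ cells satisfy $|\int\chi_i\,d\nu|\ge\theta m^{-d}$.

Take the smallest $m$ with $\theta m^d\ge2N$, and let

$$f=f_0+c_0m^{-L}\sum_i\sigma_i\chi_i,$$

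with independent uniform signs $\sigma_i$. For a small constant $c_0>0$, we have $f\in F$ and

$$\Phi(f)=\Phi(f_0)+c_0m^{-L}\sum_i\sigma_i\int\chi_i\,d\nu+O(m^{-2L}).$$

Each evaluation reveals at most one sign, so at least $N$ of the selected cells remain unread. By symmetry and Khintchine's inequality, the mean error is at least $c\,m^{-L-d}\sqrt N-Cm^{-2L}$. The second term is negligible because $L>d/2$. □

**An elliptic equation.** Let $h\ne0$ be a real function in $L_2((0,1)^d)$. Let $v_f\in H_0^1$ solve $-\operatorname{div}(e^f\nabla v_f)=h$, and put $\Phi(f)=\int h\,v_f$. By the Lax–Milgram theorem, $\Phi$ is holomorphic on $\{\|\operatorname{Im}f\|<\pi/2\}$. At a real $f$, its derivative has the nonzero density $-e^f|\nabla v_f|^2$. The minimal error for this problem is therefore of exact order $N^{-L/d-1/2}$.

**Finite smoothness.** On Sobolev balls, analyticity can be relaxed. Let $\Phi:\mathcal C\to\mathbb R$ be $k$ times continuously differentiable, with derivatives of orders $0,\dots,k$ bounded on bounded sets.

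With half the budget, continuous piecewise polynomial interpolation [7] gives $g$ with $\|f-g\|\le CN^{1/2-L/d}$. Replacing $\Phi$ by its Taylor polynomial of degree $k-1$ at $g$ causes an error $O(N^{-k(L/d-1/2)})$. The complex extension of this polynomial is bounded on any fixed ball, uniformly in $g$, so Theorem 2.3 applies to it with $N_0=0$. The upper bound of Corollary 3.2 thus remains true whenever

$$k\ge\frac{2L+d}{2L-d}.$$

## Appendix A. Proof of Theorem 2.1

The core is the following inequality. With all weights equal to 1, it is the inequality of Blei and Tonge [4, 20], up to the constant. Here the weights may be arbitrarily small, which is what allows a separation argument afterwards.

**Lemma A.1.** *Let $j\ge2$, and let $A$ be a continuous $j$-linear form on $\mathcal C_{\mathbb C}$. For $t$ in a finite set, let $w_t\ge0$ and $u_t^1,\dots,u_t^j\in\mathcal C$ satisfy, pointwise and for each $l$,*
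$$|u_t^l|\le1,\qquad\sum_tw_t\,(u_t^l)^2\le1.\tag{A.1}$$
*Then $\big|\sum_tw_tA(u_t^1,\dots,u_t^j)\big|\le16^j\|A\|$.*

*Proof. Reduction.* We may assume that $X$ is finite. Indeed, let $(\chi_i)$ be a partition of unity subordinate to small balls with centres $x_i$. The map $(v_i)\mapsto\sum_iv_i\chi_i$ is a contraction for the sup norms, and $\sum_iu(x_i)\chi_i\to u$ as the radii tend to 0.

For a kernel $T:X^j\to\mathbb C$, consider the projective norm

$$\|T\|_\wedge:=\inf\Big\{\sum_p\prod_{l=1}^j\|v_p^l\|\ :\ T=\sum_pv_p^1\otimes\dots\otimes v_p^j\Big\}.$$

It is submultiplicative for the pointwise product, and $\|1\|_\wedge=1$. Adding dummy variables to a kernel does not increase it. The form $A$ acts linearly on kernels, with norm at most $\|A\|$.

Call $\Theta=\sum_tw_t\,u_t^1\otimes\dots\otimes u_t^j$ *admissible* if (A.1) holds. Let $\kappa_j$ be the supremum of $\|\Theta\|_\wedge$ over admissible kernels. It is finite, because $X$ is finite and $|\Theta|\le1$ by the Cauchy–Schwarz inequality.

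A product of admissible kernels is admissible: use pairs of indices, and multiply the weights and the functions. We prove $\kappa_j\le16^j$, assuming $\kappa_m\le16^m$ for $2\le m<j$.

*A Poisson representation.* Fix an admissible $\Theta$ and a sign $\sigma$. Put $\theta=1/4$ and $\lambda=2^{-j}$. Define $y_t^l$ by

$$\sqrt{1-\theta^2(u_t^l)^2}=1-\theta^2y_t^l .$$

Then $0\le y_t^l\le(u_t^l)^2$, so the functions $y_t^l$ also satisfy (A.1).

Independently for each $t$, take a Poisson number of copies of $t$, with mean $\lambda w_t$. Give each copy an independent mark $\xi$, uniform on $\{\xi\in\{\pm1\}^j:\prod_l\xi_l=\sigma\}$. Set

$$V_l:=\prod_{\text{copies }(t,\xi)}\big(1-\theta^2y_t^l+\mathrm i\,\theta\,\xi_l\,u_t^l\big).$$

Each $V_l$ has modulus 1 everywhere, so $\|\mathbb E(V_1\otimes\dots\otimes V_j)\|_\wedge\le1$.

The product of the $\xi_l$ over any nonempty proper subset of indices has mean zero. The generating function of the Poisson law therefore gives

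$$\mathbb E(V_1\otimes\dots\otimes V_j)=\exp\Big(\lambda\sum_tw_t\Big[\bigotimes_l(1-\theta^2y_t^l)-1\Big]+\sigma\lambda(\mathrm i\theta)^j\,\Theta\Big).\tag{A.2}$$

Expand the sum in the exponent as

$$\sum_{\emptyset\ne I\subset\{1,\dots,j\}}(-\theta^2)^{|I|}\sum_tw_t\bigotimes_{l\in I}y_t^l=\Psi+(-\theta^2)^j\,\Theta' .$$

Here $\Theta'$ is the admissible kernel corresponding to $I=\{1,\dots,j\}$, and $\Psi$ collects the proper subsets.

For $|I|=1$, the inner sum has norm at most 1, since $y_t^l\le(u_t^l)^2$. For $2\le|I|<j$, it has norm at most $16^{|I|}$ by induction. Hence $\|\lambda\Psi\|_\wedge\le\lambda(1+16\theta^2)^j=1$.

*Self-improvement.* Take half the difference of (A.2) for $\sigma=1$ and $\sigma=-1$, and multiply by $e^{-\lambda\Psi}$. With $\tau:=\lambda\theta^j=8^{-j}$, we obtain

$$\big\|\exp\big(\lambda(-\theta^2)^j\Theta'\big)\,\sinh(\mathrm i^j\tau\,\Theta)\big\|_\wedge\le e .$$

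In the power series of this kernel, the first term is $\mathrm i^j\tau\Theta$. Every other term is a multiple of a product of admissible kernels, and such a product has norm at most $\kappa_j$. The moduli of the coefficients of these other terms add up to at most $e^\tau\sinh\tau-\tau\le2\tau^2$. Therefore

$$\tau\|\Theta\|_\wedge\le e+2\tau^2\kappa_j .$$

Take the supremum over $\Theta$. Since $\kappa_j$ is finite and $\tau\le1/64$,

$$\kappa_j\le\frac{e}{\tau(1-2\tau)}\le3\cdot8^j\le16^j.\qquad\square$$

*Proof of Theorem 2.1(i).* Write $P(u)=A(u,\dots,u)$ with $A$ symmetric. Polarization gives $\|A\|\le e^j\|P\|$. Put $\Gamma:=100^j\|P\|$. We claim that, for finitely many $w_t\ge0$ and $u_t\in\mathcal C_{\mathbb C}$ with $\|u_t\|\le1$,

$$\sum_tw_t|P(u_t)|\le\Gamma\,\Big\|\sum_tw_t|u_t|^2\Big\|.\tag{A.3}$$

Both sides are homogeneous in the weights. Apart from a trivial case, we may therefore assume that the norm on the right is 1. After multiplying each $u_t$ by a unimodular constant, we may also assume $P(u_t)\ge0$.

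Splitting each argument of $A$ into real and imaginary parts produces $2^j$ sums to which Lemma A.1 applies. Since $32e<100$, (A.3) follows.

The functions $\sum_tw_t\big(\Gamma|u_t|^2-|P(u_t)|\big)$ form a convex cone in $\mathcal C$. By (A.3), this cone does not meet the open convex cone of strictly negative functions. The Hahn–Banach and Riesz theorems provide a probability $\mu$ whose integral is nonnegative on the first cone. Thus $|P(u)|\le\Gamma\|u\|_\mu^2$ whenever $\|u\|\le1$, and homogeneity gives (i). □

*Proof of Theorem 2.1(ii).* Expand $\Phi(g+u)=\sum_{j\ge0}P_j(u)$. Cauchy's estimates give $\|P_j\|\le B(200r)^{-j}$. For $j\ge2$, let $\mu_j$ be the measure given by (i) for $P_j$. If $\|u\|\le r$, then

$$\sum_{j\ge2}|P_j(u)|\le Br^{-2}\sum_{j\ge2}2^{-j}\|u\|_{\mu_j}^2 .$$

The probability $\mu_g:=\sum_{j\ge2}2^{1-j}\mu_j$ therefore satisfies (2.1). □
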